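# Dynamic Pricing and Learning under the Bass Model with an Unknown Demand Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller launches a product whose sales spread by word of mouth, so each price affects both present revenue and future demand. Agrawal, Yin and Zeevi showed that learning the two parameters of the Bass diffusion model costs regret $\tilde\Theta(m^{2/3})$, provided the seller knows the market size $m$ and knows that demand responds to a price $p$ by the factor $e^{-p}$. We determine the cost of learning without either piece of knowledge.

Our main result is an algorithm with regret $\tilde O(m^{2/3})$ for an *arbitrary unknown* distribution of bounded valuations, with no smoothness or regularity assumption. Learning the diffusion and the demand curve together is therefore no harder than learning either alone. If the market size is known only up to a constant factor, the optimal regret is $\tilde\Theta(m^{4/5})$. Both results follow from a rate $\tilde\Theta(m^{2k/(2k+1)})$ for concave diffusion curves with a nondegenerate peak and an unknown polynomial factor of degree $k$. The lower bounds hold for all algorithms. The quadratic peak of the Bass curve is exactly critical: for every $q>2$, a *known* concave curve with a peak of order $q$ forces regret $\Omega(m^{(5q-2)/(7q-2)})$, which is polynomially larger than $m^{2/3}$.

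## 1 Introduction

**Background and motivation.** The central unknown in dynamic pricing is what customers are willing to pay. With $m$ independent buyers and an arbitrary valuation distribution, Kleinberg and Leighton [13] showed that not knowing this distribution costs $\tilde\Theta(m^{2/3})$. A new product brings a second difficulty, because early buyers attract later ones. The standard description of this effect is the Bass model [7], to which Robinson and Lakhani [15] added prices.

Agrawal, Yin and Zeevi [1] studied learning in a stochastic version of that model. After $d$ sales, the next sale occurs at rate
$$m\,(\alpha+\beta d/m)(1-d/m)\,e^{-p}.$$
For unknown $\alpha,\beta$ they obtained regret $\tilde O(m^{2/3})$, with a matching lower bound for a restricted class of algorithms. Their seller knows the market size and the whole price response. For a product that has never been sold, these are the quantities least likely to be known.

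**The model and main problem studied.** We let the sales rate be $m\,h(d/m)\,g(p)$. The *diffusion curve* $h$ is unknown. The *demand curve* $g(p)$, the probability that a customer's valuation is at least $p$, is also unknown. The seller has one selling season and competes with the best dynamic policy that knows both curves.

The two learning problems interact. The right price today depends on how sales will go later, and hence on demand at prices that will be used only later. Those prices are costly to try now. Estimating an arbitrary demand curve to accuracy $\epsilon$ takes $\tilde\Theta(\epsilon^{-3})$ price offers [14]. Balancing this against a planning loss of $m\epsilon$ gives only $m^{3/4}$.

**Main contributions.** Theorems 4.1, 5.1 and 5.2 give the following rates for a fixed horizon.

| Diffusion curve | Unknown to the seller | Minimax regret |
|---|---|---|
| Bass | $\alpha,\beta$ and $g$ | $\tilde\Theta(m^{2/3})$ |
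| Bass | $\alpha,\beta$, market size and $g$ | $\tilde\Theta(m^{4/5})$ |
| Concave and strongly log-concave | a factor of degree $k$, and $g$ | $\tilde\Theta(m^{2k/(2k+1)})$ |
| Concave, with a peak of order $q>2$ | only $g$ | $\Omega(m^{(5q-2)/(7q-2)})$ |

In the first three rows the lower bound holds even if $g$ is known. Ignorance of the demand curve thus costs at most a polylogarithmic factor. The last row shows that concavity alone does not explain this. It bears on the question in [1] of which other stateful models can be handled through concavity.

The upper bound has two new ingredients. One is a procedure that forecasts how long the remaining sales will take, using far fewer offers than are needed to learn the prices at which they will be made. The other is a feedback rule that keeps a bandit algorithm on schedule even when the optimal price is a discontinuous function of the state.

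**Other related work.** Zhang, Ahn and Uichanco [17] estimate a finite-dimensional Markovian Bass model, including its market size, by maximum likelihood. Their logarithmic regret bounds are discussed in [1]. Theorem 5.1 shows that no such bound holds uniformly for a seller who starts without data. Baek et al. [6] prove that estimating the size of a diffusion from its early history requires polynomially many observations. Their results concern estimation rather than regret.

Unknown demand curves have been studied with limited inventory [4, 8], and more generally in bandits with knapsacks [5]. There the state constrains sales but does not alter demand. Agrawal and Tang [2] treat parametric reference effects. Zou, Li and Zheng [18] allow a nonparametric noise distribution and purchase-driven states, under smoothness and a coverage condition that makes every state recur. In the Bass model no state recurs.

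We borrow several standard ideas. The form of the deterministic optimum goes back to [9, 12], its use as a benchmark to [10], and feedback by re-solving to work such as [11]. Our bandit routine is UCB [3] on a price grid, as in [13]. Calibration at doubling adoption levels comes from [1]. The lower bounds build on the two-market argument of [1] and the hidden-bump construction of [13].

## 2 Problem formulation and preliminaries

**The stochastic model and problem primitives.** Let $d_t$ be the number of sales by time $t\in[0,T]$, and let $X_t=d_t/m$. The seller posts prices $p_t\ge0$, which may be randomized and may depend on the past in any way. Sales have intensity
$$m\,h_+(X_{t-})\,g(p_t),\qquad h_+=\max(h,0).$$
The seller knows $m$, $T$, an integer $k\ge1$, a polynomial $w$ and a constant $\Lambda\ge1$.

**Assumption 1.** $g(p)=\Pr(v\ge p)$ for a random variable $v\in[0,1]$, and $r^*:=\max_p pg(p)\ge1/\Lambda$.

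**Assumption 2.** $h$ belongs to the class $\mathcal H$ of functions $wP$ on $[0,1]$, where $P$ is a polynomial of degree at most $k$, such that
$$h\text{ is concave},\quad h(0)\ge 1/\Lambda,\quad h(1)\le0,\quad |h'|\le\Lambda,\quad (\log h)''\le-1/\Lambda\ \text{ where }h>0.$$

The Bass model with market size $bm$, $b\le1$, has $h(x)=(\alpha+\beta x/b)(b-x)$, and $(\log h)''\le-1$. Assumption 2 therefore holds when $\beta\ge0$, $\alpha+\beta$ is bounded, and $\alpha,b$ are bounded away from zero. A known market size corresponds to $w=1-x$ and $k=1$. An unknown one corresponds to $w=1$ and $k=2$. The demand curve of [1] is obtained by capping exponential valuations at the price bound used there and rescaling.

Let $mR_t$ be the revenue collected by time $t$. Let $V^{\rm stoch}$ be the optimal expected revenue when $h$ and $g$ are known. Then $\text{Regret}=V^{\rm stoch}-mR_T$.

**Optimal revenue and pricing policy in the deterministic model.** Suppose time is charged at a rate $H$. In normalized units, a sale at state $x$ and price $p$ earns $p$ and uses time $1/(h(x)g(p))$. Its best net value is $\phi(H/h(x))$, where
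$$\phi(z)=\max_{p\in[0,1]}\{p-z/g(p)\}.$$
Call a price *$\epsilon$-optimal at $z$* if it attains this maximum within $\epsilon$.

The function $\phi$ is convex, $\phi(r^*)=0$, and $-z\le\phi(z)\le1-z$. Put $\sigma=-\phi'$, using right derivatives. Then $\sigma$ is nonincreasing and $1\le\sigma(z)\le1+1/z$. The smallest optimal price $p(z)$ satisfies $1/g(p(z))=\sigma(z)$. Define
$$F(a,b;H)=\int_a^b\phi\Big(\frac H{h(x)}\Big)dx,\qquad \tau(a,b;H)=-\partial_HF=\int_a^b\sigma\Big(\frac H{h(x)}\Big)\frac{dx}{h(x)}.$$
Thus $\tau$ is the time needed to move from $a$ to $b$ with the prices that are optimal for $H$. The last sale should have net value zero, so a plan that ends at $X$ uses $H=r^*h(X)$. Its duration is
$$\Theta(X)=\tau(0,X;r^*h(X)).$$

The next two lemmas need only that $h$ is concave, $C^1$ and constant on no interval, with $h(0)>0\ge h(1)$.

**Lemma 2.1 (Monotonicity).** On the set where $h>0$, the function $\Theta$ is continuous and $\Theta(X')-\Theta(X)\ge\int_X^{X'}dx/h(x)$ for $X<X'$.

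So $\Theta(X^*)=T$ has a unique solution. Set
$$H^*=r^*h(X^*),\qquad V=H^*T+F(0,X^*;H^*).$$
Define $x_t$ by $\tau(0,x_t;H^*)=t$, and put $z_t=H^*/h(x_t)$.

**Pseudo-regret.** As in [1], we work with the pseudo-regret $m(V-R_T)$.

**Lemma 2.2 (Benchmark).** Let $\ell(t,p)=z_t-(p-\phi(z_t))g(p)$, which is nonnegative. Every policy satisfies
$$V-\mathbb ER_T\ \ge\ \mathbb E\int_0^Th_+(X_t)\,\ell(t,p_t)\,dt-C/m.$$
Moreover, $mV-C\sqrt m\le V^{\rm stoch}\le mV+C$.

**Notation conventions.** Positive constants $c,C$ depend only on $k,w,\Lambda,T$, and $m$ is large. We write $\|\cdot\|$ for the $C^1[0,1]$ norm, and
$$L=\log m,\qquad \delta=m^{-1/(2k+1)}L^5.$$
Define $\bar x$ by $\int_0^{\bar x}dx/h=T+3$. Then $h\ge e^{-\Lambda(T+3)}/\Lambda$ on $[0,\bar x]$. The upper bound uses only this range of states, and only values of $H$ and $z$ in a fixed interval $[c,C]$. In particular, every $O(1)$-optimal price has $g(p)\ge c$. Since $\mathcal H$ is bounded and finite-dimensional, $P$ and $h''$ are uniformly bounded.

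## 3 Algorithm Description

**Algorithm outline.** A short *launch phase* learns the diffusion curve and selects a sales target $\hat X$. In the *steering phase*, a bandit routine searches for the best prices for a given charge $H$. An outer loop changes $H$ a logarithmic number of times, so that sales end close to the target.

**Estimation details.** Say that a function $f$ *fits* a set of times $S$ within $\epsilon$ if $|\int_SdX_t-\int_Sf(X_t)dt|\le\epsilon|S|$.

*Calibration.* When $X_t$ first reaches $2^j\delta$, for $j=0,1,\dots$, the seller suspends its current activity and posts price $0$ for time $\delta/L^2$. The running estimate $\hat h$ is any curve in $\mathcal H$ that fits each past calibration within $\delta^k$. The *empirical demand* at a price posted during $S$ is $\int_SdX_t\big/\int_S\hat h(X_t)dt$.

*Queries.* To query $p$ at accuracy $\epsilon\in[\delta,1]$, post it for time $L/(m\epsilon^2)$. Record $\underline g$, the empirical demand minus $C\epsilon$. A collection of queries defines
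$$\hat\phi(z)=\max\{p-z/\underline g\},$$
where the maximum is over the pair $(0,1)$ and the recorded pairs $(p,\underline g)$ with $\underline g>0$. Let $\hat p(z)$ be a maximizing price, and let $\hat\sigma=-\hat\phi'$. Calibrations and queries are called *experiments*.

*Forecast$(f,b,H,u)$.* The inputs are a curve $f\in\mathcal H$, an endpoint $b$, a charge $H$ and a radius $u\in[\delta^{2/3},\delta^{1/3}]$. For a large constant $C_1$, set
$$n=\lceil C_1L\rceil,\qquad v=u/(\Lambda n),\qquad \delta_1=\delta/L^3.$$
The *cut points* are $b$ and the points of $[0,b]$ where $|(\log f)'|=2^l\sqrt v$ for an integer $l\ge0$. The *anchors* are the numbers $H/f(y)+iv$, for cut points $y$ and integers $|i|\le n$.

For $\epsilon=1,\frac12,\frac14,\dots$ while $\epsilon\ge\delta$, and for each anchor $\zeta$, query at accuracy $\epsilon$ all multiples of $\epsilon$ in $[0,1]$ within distance $\epsilon^3/\delta_1^2$ of the current $\hat p(\zeta)$. Return the function
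$$\hat\tau(a)=\int_a^b\hat\sigma\Big(\frac H{f(x)}\Big)\frac{dx}{f(x)},\qquad 0\le a\le b.$$

*Locate$(f)$.* This routine uses an estimate $\hat r$ of $r^*$. Let $\kappa(X)=|f'(X)|+\delta^{1/3}$. Let $b_f$ be the largest multiple of $1/m$ with $\int_0^{b_f}dx/f\le T+2$. A point $X$ *passes* if Forecast$(f,X,\hat rf(X),\sqrt{\delta\kappa(X)})$ gives $\hat\tau(0)\le T$. By bisection over multiples of $1/m$ in $[0,b_f]$, find $\hat X$ that passes while $\hat X+1/m$ fails. Return $\hat X$ and $\hat H=\hat rf(\hat X)$.

**Price computation details.**

*Play$(H)$.* Divide time into slots of length $1/m$. For each multiple $p$ of $\delta$ in $[0,1]$, let $n_p$ count the earlier slots of this call that used $p$. Let $\bar g(p)$ be its empirical demand plus $C(\sqrt{L/n_p}+\delta)$, capped at $1$, with $\bar g(p)=1$ if $n_p\le L$. In each slot post a price that maximizes $p-H/(\hat h(X_t)\bar g(p))$.

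*Monitors.* Once the final $f,\hat X,\hat H$ are chosen, put $\kappa=\kappa(\hat X)$. The monitor at $H$ with radius $u$ is the process
$$\hat\gamma_t(H)=\hat\tau(X_t)-(T-t)-(H-\hat H)/\kappa,$$
where $\hat\tau$ comes from one call of Forecast$(f,\hat X,H,u/2)$. A positive value means that sales are behind schedule. The *tolerance* at radius $u$ is $\Delta=B\delta/u$, for a large constant $B$.

*Initialization.* For $u=2\delta^{2/3},4\delta^{2/3},\dots$, use monitors of radius $u$ to bisect a grid of spacing $u$ in $[\hat H/2,2\hat H]$. Find a point $H_u^-$ whose monitor exceeds $\frac54\Delta$ while that of the next grid point does not. Find $H_u^+$ in the same way for the level $-\frac54\Delta$. Stop at the first $u$ with $H_u^+-H_u^-\le20u$. If this is the first radius tried, set $\bar H=H_u^-$. Otherwise let $\bar H$ be the point of $[H_{u/2}^-+2u,\,H_{u/2}^+-2u]$ nearest to $H_u^-$.

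> **Algorithm 1.** Calibrations run throughout.
>
> 1. Post price $0$ until $X_t\ge\delta L$. Query all multiples of $\delta^{2/3}$ in $[0,1]$ at accuracy $\delta^{2/3}$. Let $\hat r=\max p\underline g$, and let $\hat p_0(\cdot)$ be the resulting price map.
> 2. For $x=\delta L,2\delta L,4\delta L,\dots$ while $x\le\sqrt\delta$: set $f=\hat h$, run Locate$(f)$, and post $\hat p_0(\hat H/f(0))$ until $X_t\ge2x$.
> 3. If $k\ge2$, set $f=\hat h$. If $k=1$, take the last $x$ of step 2. Let $S_1,S_2$ be the times outside experiments at which the state was in $[1.1x,1.4x]$ and $[1.6x,1.9x]$. Choose $f\in\mathcal H$ and $a\in[0,1]$ such that $f$ fits the calibrations within $\delta$, and $af$ fits $S_1$ and $S_2$ within $\delta^{5/4}$.
> 4. Run Locate$(f)$ to fix $\hat X,\hat H$. Initialize the center $\bar H$ and the radius $u$.
> 5. Repeat the following *stage*, stopping as soon as $X_t=\hat X$.
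>    - Put $H_j=\bar H+ju$. Build monitors $\hat\gamma^j$ at $H_j$ with radius $u$, for $|j|\le120$.
>    - *Wait.* Run Play$(H_0)$ until $\hat\gamma^{120}\ge-\Delta$ or $\hat\gamma^{-120}\le\Delta$.
>    - *Recenter.* Minimize $\hat\gamma^{j-3}-\hat\gamma^{j+3}$ over $j\in\{3,9,\dots,117\}$ in the first case, and over $j\in\{-3,-9,\dots,-117\}$ otherwise. Set $\bar H=H_j$.
>    - *Push.* If $\hat\gamma^j>\Delta$, run Play$(H_{122})$. If $\hat\gamma^j<-\Delta$, run Play$(H_{-122})$. Stop when $|\hat\gamma^j|\le\Delta$.
>    - Double $u$.
> 6. Run Play$(\bar H)$ for the remaining time.

The algorithm ends at time $T$. If no curve fits, or an argument leaves its permitted range, it posts price $0$ from then on. With high probability this never happens.

## 4 Regret Upper Bound

**Theorem 4.1 (Regret upper bound).** Under Assumptions 1 and 2, with probability at least $1-1/m$, Algorithm 1 satisfies
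$$\text{Regret}\le C\,m^{2k/(2k+1)}\log^6m.$$
The same bound holds in expectation. For the Bass model with an arbitrary unknown demand curve, the regret is $\tilde O(m^{2/3})$ if the market size is known, and $\tilde O(m^{4/5})$ if it is known up to a constant factor.

**Proof intuition.** The future affects today's price only through the charge $H$. An error $u$ in the charge, combined with an error $\Delta$ in the schedule, costs about $u\Delta$. It is therefore enough to know the graph of $H\mapsto\tau$ up to boxes of area $\delta$. Travel time is an integral of $\phi'$, so most errors in $\hat\phi$ cancel, and Forecast spends its queries where they do not. Steering then moves through boxes of equal area, doubling the width and halving the height at each stage.

**Proof outline.** The lemmas below hold on an event of probability at least $1-1/m$, defined in Appendix A. They are proved in Appendix C. Define the *shortfall*
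$$D(H;t,t')=F(X_t,X_{t'};H)+H(t'-t)-(R_{t'}-R_t).$$
It is convex in $H$ and additive over time intervals.

**Step 1 (Estimating the curves and forecasting travel times).**

**Lemma 4.1.**

1. All experiments together take time $o(\delta)$ and move the state by $o(\delta)$.
2. At any state $x\ge\delta L$, we have $|\hat h-h|\le C\delta$ on $[0,x]$ and $\|\hat h-h\|\le C(\delta/x)^k$. Every query gives $g(p)-C\epsilon\le\underline g\le g(p)$.
3. Always $D(H;t,t')\ge-\delta$. If $[t,t']$ is occupied by experiments and one call of Play$(H)$, then $D(H;t,t')\le C\delta$.

**Lemma 4.2 (Forecast).** Suppose $\|f-h\|\le\varepsilon=o(1)$ and $b\le b_f$. Then, for all $a\in[0,b]$ simultaneously,
$$\tau(a,b;H+u+C\varepsilon)-\frac\delta u-C\varepsilon\ \le\ \hat\tau(a)\ \le\ \tau(a,b;H-u-C\varepsilon)+\frac\delta u+C\varepsilon.$$

**Step 2 (Bounding the loss during the launch).** For an output of Locate, put $\kappa=\kappa(\hat X)$ and
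$$u_*=\sqrt{\delta\kappa},\qquad\Delta_*=\sqrt{\delta/\kappa}.$$
Then $u_*\Delta_*=\delta$, $u_*=\kappa\Delta_*\ge\delta^{2/3}$ and $c\sqrt\delta\le\Delta_*\le\kappa$.

**Lemma 4.3 (Locate).** If $\|f-h\|\le\varepsilon=o(1)$, then $|\hat H-H^*|\le C(u_*+\varepsilon)$. If $\varepsilon\le\delta^{2/3}$, then also $|\hat X-X^*|\le C\Delta_*$.

**Lemma 4.4 (Launch).** Step 4 of the algorithm ends at a time $t_0$ with $t_0,X_{t_0}\le C\sqrt\delta$ and $D(H^*;0,t_0)\le C\delta L$. The final curve satisfies $\|f-h\|\le C\delta^{3/4}$.

**Step 3 (Bounding the loss from steering).** Define
$$\Phi_t(H)=R_t+H(T-t)+F(X_t,\hat X;H)+\frac{(H-\hat H)^2}{2\kappa},$$
$$\gamma_t(H)=-\Phi_t'(H)=\tau(X_t,\hat X;H)-(T-t)-\frac{H-\hat H}\kappa.$$
The monitors estimate $\gamma_t$, and $\Phi_t(H)-\Phi_{t'}(H)=D(H;t,t')$.

**Lemma 4.5 (Steering).** Let $t_1$ be the first time at which $X_t=\hat X$ or $t=T$. The center $\bar H$ at that time and the zero of $\gamma_{t_1}$ both lie within $Cu_*$ of $\hat H$. Moreover,
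$$\Phi_{t_1}(\bar H)\ge\Phi_{t_0}(H^*)-C\delta L.$$

**Step 4 (Putting it all together).** We first note that
$$|F(X,\hat X;H)|\le C\delta\quad\text{whenever }|X-\hat X|=O(\Delta_*)\text{ and }|H-\hat H|=O(u_*).\tag{1}$$
Indeed, between $X$ and $\hat X$ we have $|h(x)-h(\hat X)|\le C(\kappa+\Delta_*)\Delta_*\le Cu_*$. Also $|\hat H-r^*h(\hat X)|\le C\delta^{2/3}$. Hence $|H/h(x)-r^*|\le Cu_*$, and (1) follows from $\phi(r^*)=0$.

Lemma 4.3 and (1) give $\Phi_0(H^*)\ge V+F(X^*,\hat X;H^*)\ge V-C\delta$. Lemmas 4.4, 4.5 and 4.1(3) then give
$$\Phi_T(\bar H)\ge V-C\delta L.$$

At the zero $H$ of $\gamma_{t_1}$,
$$|\tau(X_{t_1},\hat X;H)-(T-t_1)|\le Cu_*/\kappa=C\Delta_*.$$
One of the two terms on the left vanishes. So both $\hat X-X_{t_1}$ and $T-t_1$ are $O(\Delta_*)$, and therefore $|X_T-\hat X|\le C\Delta_*$. By (1),
$$R_T=\Phi_T(\bar H)-F(X_T,\hat X;\bar H)-\frac{(\bar H-\hat H)^2}{2\kappa}\ge V-C\delta L.$$
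Lemma 2.2 converts this into the regret bound. Regret never exceeds $m$, so the bound in expectation follows. ∎

## 5 Regret Lower Bound

Neither theorem in this section restricts the algorithm. We take $T=1$. Other horizons follow by rescaling time and enlarging $\Lambda$.

**Theorem 5.1 (The exponents are optimal).** Let $\Lambda\ge6$. Let $w=1-x$ and $k\ge1$, or $w=1$ and $k\ge2$. Suppose the seller knows that $g(p)=e^{-2p}$ on $[0,1]$. There are two curves in $\mathcal H$ such that every algorithm has
$$\mathbb E[\text{Regret}]\ge c\,m^{2k/(2k+1)}$$
on at least one of them. For $(w,k)=(1-x,1)$ and $(w,k)=(1,2)$, both are Bass curves.

**Theorem 5.2 (A quadratic peak is critical).** Fix $q>2$, and suppose the seller knows that
$$h(x)=1-\Big|\frac{5x-1}4\Big|^q.$$
For every algorithm there is a demand curve with $r^*=1/(2e)$ on which
$$\mathbb E[\text{Regret}]\ge c_q\,m^{(5q-2)/(7q-2)}.$$

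**Lower bound implications.** In the Bass model, knowing the market size improves the regret exponent, while knowing the entire demand curve does not. The exponent in Theorem 5.2 tends to $2/3$ as $q\downarrow2$ and to $5/7$ as $q\to\infty$. For $q=4$ the curve is a polynomial that meets every part of Assumption 2 except strong log-concavity, and the regret is $\Omega(m^{9/13})$. That condition therefore cannot be dropped from Theorem 4.1.

**Proof intuition.** Two curves that differ by $O(x^k)$ cannot be told apart during the first $m^{2k/(2k+1)}$ sales, yet they call for different launch prices.

For Theorem 5.2, we hide a small bump in $g$ at a price that is useful only near the peak of $h$. A flatter peak keeps that price useful for longer, which magnifies its effect on $H^*$. The seller must either search for the bump early, when such prices are poor, or misprice the early sales.

**Proof outline.** Appendix D first reduces regret to a testing problem through Lemma 2.2. It then solves the deterministic model for exponential demand and carries out the two constructions.

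## 6 Conclusions

In the Bass model, a seller with no model of willingness to pay can attain the same regret exponent as one who knows the demand curve. The exponent is $2/3$ with a known market size and $4/5$ without one.

Our bounds are for a fixed horizon, which [1] identifies as the difficult regime. We have not optimized the logarithms or the dependence on $T$ and $\Lambda$. In particular, we do not recover the logarithmic dependence on $T$ stated in [1]. The exact rate for flatter peaks remains open, as does the case of nonconcave diffusion curves.

## A A Concentration Result

We use Bernstein's inequality for martingales [16]. Suppose a martingale starts at $0$, has jumps bounded by $J$, and has predictable variation at most $Q$. Then the probability that it ever exceeds $y$ is at most $\exp(-y^2/(2Jy+2Q))$.

Consequently, let $a_s$ be bounded and predictable, and zero outside a set of times of length at most $\lambda$. With probability at least $1-m^{-10}$,
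$$\sup_t\Big|\int_0^ta_s\,\big(dX_s-h_+(X_s)g(p_s)\,ds\big)\Big|\le C\Big(\sqrt{\lambda L/m}+L/m\Big).\tag{2}$$
We apply (2), stopped when the state leaves $[0,\bar x]$, to the following integrands:

- the indicator of each experiment;
- the indicators of $S_1,S_2$, truncated at length $C\sqrt\delta$;
- the indicator of the first $n$ slots at each price in each call of Play, for every $n$;
- $1$, $1/h(X_{s-})$, and $\phi(H/h(X_{s-}))-p_s$ for $H$ in a grid of spacing $1/m$.

There are $O(m^3)$ of these, so all the bounds hold with probability at least $1-1/m$. We work on this event.

The integrand $1/h$ gives $\int_0^{X_t}dx/h\le T+o(1)$, so the state never leaves $[0,\bar x]$. Since $\sqrt{L/m}=o(\delta)$ and $\phi$ is Lipschitz, we have, uniformly in $t<t'$ and $H$,
$$X_{t'}-X_t=\int_t^{t'}h(X_s)g(p_s)\,ds+o(\delta),\qquad D(H;t,t')=\int_t^{t'}\Gamma(H,X_s,p_s)\,ds+o(\delta),\tag{3}$$
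where
$$\Gamma(H,x,p)=H-\big(p-\phi(H/h(x))\big)h(x)g(p)\in[0,C].$$
If $p$ is $\epsilon$-optimal at $H/h(x)$, then $\Gamma\le C\epsilon$.

## B Properties of the Deterministic Model

### B.1 Proof of Lemma 2.1

The level sets of $h$ are null and $\sigma$ has countably many jumps. By dominated convergence, $\tau$ and $\Theta$ are continuous.

Write $\sigma(z)=1+\int_1^\infty\mathbf 1\{\sigma(z)>y\}dy$. Each set $\{\sigma>y\}$ is an interval $(0,z_y)$. Hence $\Theta(X)-\int_0^Xdx/h$ is a nonnegative mixture of the functions
$$\mathcal T_\theta(X)=\int_0^X\mathbf 1\{h(x)>\theta h(X)\}\frac{dx}{h(x)}.$$
It suffices to show that each $\mathcal T_\theta$ is nondecreasing.

Where $h$ decreases, the set of integration grows with $X$. Where $h$ increases, $\mathcal T_\theta=0$ if $\theta\ge1$. If $\theta<1$, the substitution $h(x)=\xi h(X)$ gives
$$\mathcal T_\theta(X)=\int_\theta^1\frac{\mathbf 1\{\xi h(X)>h(0)\}}{\xi\,h'\big(h^{-1}(\xi h(X))\big)}\,d\xi.$$
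This is nondecreasing in $X$ because $h'$ is nonincreasing. ∎

### B.2 Proof of Lemma 2.2

Put $\mu_t=-\phi(z_t)$, so that $\mu_T=0$. Almost everywhere $\dot x_t=h(x_t)/\sigma(z_t)$, and hence $\dot\mu_t=-z_th'(x_t)$. Integration by parts gives $R_T=\int(p_t+\mu_t)dX_t+\int\dot\mu_tX_t\,dt$. Therefore
$$\mathbb ER_T=\mathbb E\int_0^T\Big[z_t\big(h_+(X_t)-h'(x_t)X_t\big)-h_+(X_t)\ell(t,p_t)\Big]dt.$$
The state passes the zero of $h$ by at most $1/m$, so $h_+(X_t)\le h(X_t)+C/m$. By concavity, $h(X_t)-h'(x_t)X_t\le h(x_t)-h'(x_t)x_t$. Finally,
$$\int_0^Tz_t\big(h(x_t)-h'(x_t)x_t\big)dt=H^*T-\int_0^T\mu_t\,dx_t=V.$$
This proves the first inequality and the upper bound on $V^{\rm stoch}$.

For the lower bound, post $p(H^*/h(d/m))$ after $d$ sales, for $d<n=\lfloor mX^*\rfloor$. The functions $p(H^*/h)$ and $\sigma(H^*/h)/h$ have bounded variation. So these prices sum to $mV+O(1)$, and the mean waiting times sum to $T+O(1/m)$. The waiting times are independent exponentials with means of order $1/m$. By Chebyshev's inequality, sale $n-j$ occurs after $T$ with probability at most $Cm/j^2$. The expected number of missed sales is thus $O(\sqrt m)$. ∎

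### B.3 Sensitivity of the travel time

For small $v>0$,
$$\tau(a,b;H-v)-\tau(a,b;H+v)\le C\min\Big\{\sqrt v,\ \frac v{\min_{[a,b]}|h'|}\Big\}.\tag{4}$$
To see this, write the difference of the two values of $\sigma$ as an integral against $-d\sigma$, which has bounded mass on the relevant range, and apply Fubini's theorem. It remains to bound the length of $\{x:|H-\zeta h(x)|\le v\}$ for fixed $\zeta$. On this set $\log h$ lies in an interval of length $Cv$. Strong log-concavity gives the first bound, and the mean value theorem gives the second.

## C Upper Bound Proofs

### C.1 Step 1: Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* (1) A call of Forecast has $O(L^2)$ anchors and $O(L)$ accuracy levels. Each anchor and level uses $O(\epsilon^2/\delta_1^2)$ queries of duration $L/(m\epsilon^2)$. A call therefore takes time $O(L^{10}/(m\delta^2))$, which also bounds the duration of the queries in step 1 of the algorithm. There are $O(L^2)$ calls, and $m\delta^3\ge L^{15}$. Calibrations take time $O(\delta/L)$. The total is $o(\delta)$, and (3) bounds the movement of the state.

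(2) Since $\sqrt{L^3/(m\delta)}=o(\delta^k)$, the true curve fits every calibration by (2). So for each completed calibration $j$, the intermediate value theorem gives a point $\xi_j=(2^j+o(1))\delta$ with $|\hat h(\xi_j)-h(\xi_j)|\le2\delta^k$. Also $|w(\xi_j)|\ge c$, because $h\ge c$ and $P$ is bounded.

Write $\hat h=w\hat P$. The last $k+1$ points $\xi_j$ have size and mutual distances of order $x$. By Lagrange interpolation, the coefficient of degree $i$ in $\hat P-P$ is $O(\delta^k/x^i)$. This proves both bounds on $\hat h-h$. The claim about queries now follows from (2).

(3) The lower bound follows from (3). For the upper bound, (2) and part 2 give
$$g(p)\le\bar g(p)\le g(p)+C\Big(\sqrt{L/(n_p+1)}+\delta\Big).$$
Let $z=H/h(X_t)$, which changes by $o(\delta)$ during a slot. Rounding an optimal price down to the grid loses at most $\delta$. So the chosen price satisfies $p-z/\bar g(p)\ge\phi(z)-C\delta$ and $\bar g(p)\ge c$. Hence
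$$\Gamma\le H\big(1-g(p)/\bar g(p)\big)+C\delta\le C\Big(\sqrt{L/(n_p+1)}+\delta\Big).$$
Sum over the $O(m)$ slots and $O(1/\delta)$ prices. By Cauchy–Schwarz, $\int\Gamma\le C\sqrt{L/(m\delta)}+C\delta\le C\delta$. Experiments add $o(\delta)$. ∎

We record a consequence. Always $0\le\phi-\hat\phi\le1$, and $\hat p(z)$ is $(\phi(z)-\hat\phi(z))$-optimal at $z$. Since $g(p(z))\ge c$, there is a constant $C_2\ge1$ such that
$$\phi(z)-\hat\phi(z)\le C_2\epsilon\quad\text{once }\epsilon\lfloor p(z)/\epsilon\rfloor\text{ has been queried at accuracy }\epsilon.\tag{5}$$
In particular, $\hat p_0(z)$ is $C\delta^{2/3}$-optimal. The same rounding gives $|\hat r-r^*|\le C\delta^{2/3}$.

*Proof of Lemma 4.2.* Let $E=\phi-\hat\phi$.

**Accuracy near an anchor.** Let $J=[z_1,z_2]$ contain an anchor $\zeta$, and let $W=\sigma(z_1-v)-\sigma(z_2+v)$. We claim that for every $\theta\in(0,1)$,
$$\sup_JE\le C\big(\delta_1^{2/3}W^{1/3}+\delta_1/\sqrt v\big)\le C\big(\theta vW+\delta_1/\sqrt{\theta v}\big).\tag{6}$$

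Suppose $p$ is $\epsilon$-optimal at $\zeta$. The inequalities $\phi(\zeta\pm v)\ge p-(\zeta\pm v)/g(p)$ give
$$\sigma(\zeta+v)-\epsilon/v\le1/g(p)\le\sigma(\zeta-v)+\epsilon/v.$$
So $|1/g(p)-\sigma(z)|\le W+\epsilon/v$ for all $z\in J$. The price $p(z)$ is $|z-\zeta|W$-optimal at $\zeta$. Comparing the net values of the two prices at $\zeta$ yields
$$|p-p(z)|\le C(W+\epsilon/v)\qquad(z\in J).$$

Now suppose $E\le2C_2\epsilon$ on $J$ before level $\epsilon$, as is true for $\epsilon=1$. Then $\hat p(\zeta)$ is $2C_2\epsilon$-optimal. If $\epsilon^3/\delta_1^2\ge C(W+\epsilon/v)$, the window around $\hat p(\zeta)$ contains $\epsilon\lfloor p(z)/\epsilon\rfloor$ for every $z\in J$. By (5), $E\le C_2\epsilon$ on $J$ after this level.

The induction continues until $\epsilon$ has order $\delta_1^{2/3}W^{1/3}+\delta_1/\sqrt v$, which exceeds $\delta$. This proves the first inequality in (6). The second is the weighted AM–GM inequality.

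**Decomposition into pieces.** Fix $a$. The cut points divide $[a,b]$ into $O(L)$ pieces, each ending at a cut point. Fix one piece. Let $Z$ be its image under $x\mapsto H/f(x)$, and let $\nu$ be the image of the measure $dx/f(x)$. Put $\rho=\sup_y\nu([y,y+v])$. For a constant integer $K$:

- (i) $\rho\le C\sqrt v$.
- (ii) $\nu$ and its translate by $v$ differ by at most $C\rho$ in total variation.
- (iii) $\nu((y-Kv,y+Kv))\ge\rho/2$ for every $y$ within $2v$ of $Z$.

On the piece where $|(\log f)'|\le\sqrt v$, strong log-concavity bounds the length by $C\sqrt v$. Thus $|Z|\le Cv$, and all three statements follow. On every other piece, $\nu$ has density $1/(H|(\log f)'|)$ on $Z$. This density is monotone, is at most $C/\sqrt v$, and varies by at most a factor of two. The statements follow again, on treating $|Z|\le v$ and $|Z|>v$ separately.

**The error on one piece.** Put $S(t)=\int\sigma(z+t)\nu(dz)$ and $S_i=S(iv)$. Define $\hat S$ in the same way from $\hat\sigma$. Both functions are nonincreasing. Since $E'=\hat\sigma-\sigma$,
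$$\int_{iv}^{(i+1)v}(\hat S-S)\,dt=\int\big[E(z+(i+1)v)-E(z+iv)\big]\nu(dz).$$
For $|i|\le n$, the interval $J=Z+[iv,(i+1)v]$ contains an anchor. By (iii) and Fubini's theorem, its value of $W$ satisfies $\rho W\le2(S_{i-K}-S_{i+K})$. Apply (i), (ii) and (6), with $\theta$ a small constant. We obtain
$$\Big|\frac1v\int_{iv}^{(i+1)v}(\hat S-S)\,dt\Big|\le\tfrac12(S_{i-K}-S_{i+K})+e_0,\qquad e_0=C\delta_1/v.$$

Let $Q_i=S_i-S_n$. For $0\le i\le n-K$, monotonicity now gives
$$\hat S(0)-S_n\ge Q_{i+1}-\tfrac12Q_{i-K}-e_0.$$
Suppose the left side were below $-2e_0$. Then $Q_{i-K}>2Q_{i+1}+2e_0$ for all these $i$. Starting from $Q_{n-K+1}\ge0$, the sequence would exceed $2e_0\ge1/m$ and then double every $K+1$ indices. For large $C_1$ this contradicts $S\le C$. Hence $\hat S(0)\ge S_n-2e_0$. Symmetrically, $\hat S(0)\le S_{-n}+2e_0$.

**Conclusion.** Summing over the pieces gives a total error $O(Le_0)=O(\delta/(Lu))$. Also $nv\le u/f(x)$. This proves the lemma with $\varepsilon=0$ for travel times computed from $f$. Replacing $f$ by $h$ changes both $H/f$ and $1/f$ by $O(\varepsilon)$. Monotonicity of $\sigma$ gives the stated form. ∎

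### C.2 Step 2: Proofs of Lemmas 4.3 and 4.4

*Proof of Lemma 4.3.* The point $0$ passes. The point $b_f$ fails because $\hat\sigma\ge1$. Also $b_f\le\bar x-c$.

Consider a tested point $X$. Put
$$H=r^*h(X),\quad u=\sqrt{\delta\kappa(X)},\quad v=C(u+\varepsilon),\quad\omega=\frac v{|h'(X)|+\sqrt v}.$$
We have $\delta/u\le\sqrt u$ and $|h'(X)|\delta/u\le u+\varepsilon$. Thus $\delta/u+\varepsilon\le C\omega$. By Lemma 4.2,
$$\tau(0,X;H+v)-C\omega\le\hat\tau(0)\le\tau(0,X;H-v)+C\omega.$$
We claim that, with $C_3=4\Lambda$,
$$\Theta\big((X-C_3\omega)_+\big)-C\omega\le\hat\tau(0)\le\Theta(X+C_3\omega)+C\omega.\tag{7}$$

Let $A$ be a large constant. If $h'(X)\ge-A\sqrt v$, then (4) and concavity give $|\tau(0,X;H\pm v)-\Theta(X)|\le C\omega$. This implies (7).

Otherwise $\omega|h'(X)|\ge v/2$, and $h'\le h'(X)/2$ within distance $C_3\omega$ of $X$. Thus $r^*h(X+C_3\omega)\le H-v$. Likewise $r^*h(X-C_3\omega)\ge H+v$, unless $X<C_3\omega$, in which case the lower bound in (7) is trivial. Since $\tau(0,X;H)$ increases in $X$ and is nonincreasing in $H$, (7) follows.

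Apply (7) at $\hat X$ and at $\hat X+1/m$, where the values of $\omega$ are comparable. Lemma 2.1 gives $|\hat X-X^*|\le C\omega$. Therefore
$$|\hat H-H^*|\le Cv+C(|h'(\hat X)|+\omega)\omega\le Cv.$$
If $\varepsilon\le\delta^{2/3}$, then $v\le Cu_*$ and $|h'(\hat X)|+\sqrt v\ge c\kappa$. So $\omega\le C\Delta_*$. ∎

*Proof of Lemma 4.4.* Step 1 of the algorithm lasts $O(\delta L)$, which also bounds its shortfall.

In the epoch starting at $x\le\sqrt\delta$, Lemmas 4.1 and 4.3 give $|\hat H-H^*|\le C\delta/x$. Throughout this epoch, $|f(0)-h(X_t)|\le Cx\le C\delta/x$. The posted price is therefore $C\delta/x$-optimal at $H^*/h(X_t)$, and its demand is at least $c$. By (3), the epoch has duration of order $x$ and shortfall $O(\delta)$. Summing over the epochs, and adding the experiments, proves the first claim.

For $k\ge2$, Lemma 4.1 gives $\|f-h\|\le C\delta$. For $k=1$, let $p$ be the price of the last epoch. The sets $S_1,S_2$ have length of order $\sqrt\delta$, and $\sqrt{L/(m\sqrt\delta)}=o(\delta^{5/4})$. By (2), the pair $(h,g(p))$ is feasible in step 3.

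For the chosen pair, $af-g(p)h$ is therefore $O(\delta^{5/4})$ at two points whose distance has order $\sqrt\delta$. This function is $w$ times a linear polynomial, so its norm is $O(\delta^{3/4})$. The calibrations give $|f(0)-h(0)|\le C\delta$, and hence $|a-g(p)|\le C\delta^{3/4}$. Since $g(p)\ge c$, we conclude that $\|f-h\|\le C\delta^{3/4}$. ∎

### C.3 Step 3: Proof of Lemma 4.5

**Three facts.** Let $\eta=C_0\delta/u$ for a large constant $C_0$. Take $B\ge12C_0$, so that $\eta\le\Delta/12$. Up to time $t_1$, the following hold.

- (F1) A monitor of radius $u$ satisfies $\gamma_t(H+u)-\eta\le\hat\gamma_t(H)\le\gamma_t(H-u)+\eta$.
- (F2) For $H<H'$, the difference $\gamma_t(H)-\gamma_t(H')$ is nonincreasing in $t$ and is at least $(H'-H)/\kappa$.
- (F3) During one call of Play$(H)$, including adjacent experiments, $\gamma_t(H-u)$ rises by at most $\eta$ and $\gamma_t(H+u)$ falls by at most $\eta$.

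Fact (F1) is Lemma 4.2 with $\varepsilon=C\delta^{3/4}$. Fact (F2) follows from the definition of $\gamma$. For (F3), note that $\gamma_{t'}-\gamma_t=\partial_HD$. By convexity and Lemma 4.1(3),
$$\partial_HD(H-u)\le\frac{D(H)-D(H-u)}u\le\eta,\qquad\partial_HD(H+u)\ge\frac{D(H+u)-D(H)}u\ge-\eta.$$
A single sale, or all experiments together, change $\gamma$ and the monitors by $o(\delta)$, which is less than $\eta$.

**The invariant.** We show that every stage starts with
$$|\gamma(\bar H\pm u)|\le3\Delta,\qquad\gamma(\bar H-119u)\ge\Delta,\qquad\gamma(\bar H+119u)\le-\Delta.\tag{8}$$

**The first stage.** By Lemmas 4.3 and 4.4, $|\gamma(H^*)|\le C\Delta_*$ during the initialization. By (F2), the zero of $\gamma$ is within $Cu_*$ of $H^*$, and so of $\hat H$. The bisections therefore start from valid brackets. By (F1), at time $t_0$ every radius tried satisfies
$$\gamma(H_u^--2u)\ge\Delta,\quad\gamma(H_u^-+2u)\le\tfrac32\Delta,\quad\gamma(H_u^+-2u)\ge-\tfrac32\Delta,\quad\gamma(H_u^++2u)\le-\Delta.\tag{9}$$
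If the search does not stop at $u$, then (9) and (F2) give $16u/\kappa\le3\Delta$. It therefore stops with $u\le Cu_*$.

Suppose it stops at $u=2\delta^{2/3}$. By (4), $\gamma$ varies by at most $C\sqrt u+4u/\kappa\le C\delta^{1/3}$ within distance $2u$ of $\bar H$. This is at most $\Delta$ when $B$ is large. Then (9) implies (8).

Suppose it stops later. Then (9) at radius $u/2$ gives $|\gamma|\le3\Delta$ on $[H_{u/2}^-+u,H_{u/2}^+-u]$, which proves the first part of (8). Comparing (9) at the two radii gives
$$H_{u/2}^-\le H_u^-+3u,\qquad H_{u/2}^+\ge H_u^+-3u\ge H_u^--7u.$$
Hence $|\bar H-H_u^-|\le9u$, and the rest of (8) follows from (9).

In both cases the zero of $\gamma$ is within $119u$ of $\bar H$, so $|\bar H-H^*|\le Cu_*$. By convexity,
$$\Phi_{t_0}(\bar H)\ge\Phi_{t_0}(H^*)-C\Delta_*u_*=\Phi_{t_0}(H^*)-C\delta.$$

**One stage preserves the invariant.** Write $\gamma^i=\gamma(H_i)$. By (8), (F1) and the stopping rule, up to and including the end of the wait,
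$$\gamma^{121}\le-\Delta+2\eta,\qquad\gamma^{-121}\ge\Delta-2\eta.$$
By (F3), $\gamma^{-1}\le3\Delta+\eta$ and $\gamma^1\ge-3\Delta-\eta$ over the same period.

Suppose the wait ends with $\hat\gamma^{120}\ge-\Delta$. The other case is symmetric. The twenty differences $\hat\gamma^{j-3}-\hat\gamma^{j+3}$ sum to $\hat\gamma^0-\hat\gamma^{120}\le5\Delta$. The selected $j$ therefore satisfies
$$\gamma^{j-2}-\gamma^{j+2}\le\Delta/4+2\eta,\tag{10}$$
and (10) persists by (F2). At this moment $\gamma^{119}\ge-\Delta-\eta$, so $|\gamma^0|\le4\Delta$ and $|\gamma^j|\le4\Delta$.

Consider a push with Play$(H_{122})$. The other direction is symmetric. Throughout the push, $\gamma^{121}\le-\Delta+3\eta$ by (F3), and $\gamma^{-121}\ge\gamma^{j-1}\ge\Delta-2\eta$ by (F1). Thus, at every time in the stage,
$$\gamma^{-121}\ge\Delta/2,\qquad\gamma^{121}\le-\Delta/2.\tag{11}$$

At the end of the stage $|\hat\gamma^j|\le\Delta$. With (10) and (F1), this gives $|\gamma^{j\pm2}|\le\frac54\Delta+3\eta\le\frac32\Delta$. The next stage has center $H_j$, radius $2u$ and tolerance $\Delta/2$. So the first part of (8) holds for it. The rest follows from (11), because $2\cdot119-|j|\ge121$.

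**One stage costs $O(\delta)$.** Building the monitors and waiting lower $\Phi(H_0)$ by at most $C\delta$. At the recentering, convexity gives
$$\Phi(H_j)\ge\Phi(H_0)-|\gamma^0|\cdot117u\ge\Phi(H_0)-C\delta.$$
During a push with Play$(H_{122})$, (10) gives $\gamma^j\ge\frac34\Delta-4\eta\ge0$. So $\gamma^j$ falls by at most $4\Delta$. Equivalently, the shortfall of the push has $\partial_HD(H_j)\ge-4\Delta$. By convexity,
$$D(H_j)\le D(H_{122})+4\Delta\cdot239u\le C\delta.$$
These bounds also hold if the stage is cut short at $t_1$.

**Conclusion.** By (8) and (F2), every stage has $2u/\kappa\le6\Delta$, that is, $u\le\sqrt{3B}\,u_*$. Since $u$ doubles, there are $O(L)$ stages, and the center moves by $O(u_*)$ in total. By (11), the zero of $\gamma_{t_1}$ is within $O(u_*)$ of the final center. Adding the costs of the stages completes the proof. ∎

## D Lower Bound Proofs

### D.1 Step 1: Reduction to testing

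Both claimed bounds are polynomially larger than $\sqrt m$. By Lemma 2.2, it suffices to bound from below
$$\mathcal L_i=m\,\mathbb E_i\int_0^1h_+(X_t)\,\ell_i(t,p_t)\,dt,$$
where all quantities refer to market $i$.

Let $\mathbb P_0,\mathbb P_1$ be the laws of the history, including the seller's randomness, up to a stopping time. For sales intensities $\lambda_0,\lambda_1$, the likelihood formula for counting processes gives
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)=\mathbb E_0\int\Big(\lambda_0\log\frac{\lambda_0}{\lambda_1}-\lambda_0+\lambda_1\Big)dt\le\mathbb E_0\int\frac{(\lambda_0-\lambda_1)^2}{\lambda_1}\,dt.\tag{12}$$
Suppose this is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Let $Y_0,Y_1\ge0$ be functions of the history with $Y_0+Y_1\ge y$ on an event of $\mathbb P_0$-probability at least $1/2$. Integrating against $\min(\mathbb P_0,\mathbb P_1)$ gives
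$$\mathbb E_0Y_0+\mathbb E_1Y_1\ge y/4.\tag{13}$$

### D.2 Step 2: Exponential demand

Let $g(p)=e^{-2p}$ on $[0,1]$. Then $r^*=1/(2e)$. For $e^{-2}<2z<1$,
$$p(z)=-\tfrac12\log(2z),\qquad\sigma(z)=\frac1{2z}.$$
Every curve used below lies between $0.7$ and $1$ on $[0,1/e]$. On that interval $\Theta(X)=eX/h(X)$. Hence
$$eX^*=h(X^*),\qquad H^*=X^*/2,\qquad x_t=2H^*t,\qquad p(z_t)=\tfrac12\log\frac{h(2H^*t)}{2H^*}.\tag{14}$$
With $y=2(p-p(z_t))$, we have $\ell(t,p)=z_t(1-(1+y)e^{-y})$ for $p\le1$. For $p>1$, $\ell(t,p)=z_t$. Therefore
$$\ell(t,p)\ge c\min\{1,(p-p(z_t))^2\}.\tag{15}$$

### D.3 Step 3: Proof of Theorem 5.1

Take $h_0=(1+x/2)(1-x)$ and $h_1=h_0-\theta x^kw(x)$. Both lie in $\mathcal H$ for a small constant $\theta>0$. In the two Bass cases, $h_1$ is a strictly concave quadratic with $h_1(0)>0$, and every such quadratic is a Bass curve.

By (14), $X_1^*<X_0^*$, so the initial prices $-\frac12\log X_i^*$ differ. By (15), $\ell_0(t,p)+\ell_1(t,p)\ge c$ for all prices and all sufficiently small $t$.

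Let $t_m=c_1m^{-1/(2k+1)}$. Stop at time $t_m$, or earlier if the state reaches $2t_m$. By Markov's inequality, the process runs until $t_m$ with $\mathbb P_0$-probability at least $1/2$. By (12), the divergence is at most $Cmt_m^{2k+1}$, which is at most $1/8$ for small $c_1$. Now (13) gives $\mathcal L_0+\mathcal L_1\ge cmt_m$. ∎

### D.4 Step 4: Proof of Theorem 5.2

Constants here may depend on $q$. Put
$$\eta=m^{-q/(7q-2)},\qquad s=\eta^{1-1/q},\qquad\epsilon=s\eta,\qquad K=\lfloor1/\eta\rfloor.$$
Then $K/\epsilon^2\asymp m\eta^2=m^{(5q-2)/(7q-2)}$.

**The markets.** With exponential demand, (14) gives a terminal state $X_0^*\in(1/3,1/e)$, which is beyond the peak at $1/5$. The smallest value of $z$ on the optimal path is $z_\circ=X_0^*/2$, attained at the peak. Let $p_\circ=p(z_\circ)$, which is below $0.55$. Define
$$\frac1{g_0(p)}=\begin{cases}e^{2p},&p\le p_\circ,\\ e^{2p_\circ}+(p-p_\circ)/z_\circ,&p_\circ<p\le p_\circ+2s,\end{cases}$$
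and $g_0=0$ at higher prices. All prices in $[p_\circ,p_\circ+2s]$ tie at $z_\circ$. For $z\ge z_\circ$, the function $\phi_0$ is the same as for exponential demand. So $r^*$ and the optimal path are unchanged.

For $1\le j\le K$, let $a_j=p_\circ+s+(j-1)\epsilon$ and $I_j=(a_j,a_j+\epsilon]$. Let $g_j$ equal $g_0(a_j)$ on $I_j$, and $g_0$ elsewhere. Each $g_j$ is nonincreasing and left-continuous, and $0\le g_j-g_0\le C\epsilon$.

**The bump moves the optimal charge.** We have $\phi_j=\max(\phi_0,\psi_j)$, where
$$\psi_j(z)=\phi_0(z_\circ)+\epsilon-(z-z_\circ)/g_0(a_j).$$
The difference $\psi_j-\phi_0$ equals $s\eta$ at $z_\circ$. Its derivative is at most $-s$ for $z\ge z_\circ$, and at least $-Cs$ on $[z_\circ,z_\circ+\eta]$. Consequently:

- $\sigma_j\ge\sigma_0$ on $[z_\circ,\infty)$;
- $\sigma_j\ge\sigma_0+s$ on $[z_\circ,z_\circ+c\eta]$;
- $\phi_j=\phi_0$ on $[z_\circ+\eta,\infty)$, so $r^*$ is still $1/(2e)$.

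Consider $X=X_0^*-\theta\eta$, for which $r^*h(X)-z_\circ\asymp\theta\eta$. For a large constant $\theta$, the third property gives $\Theta_j(X)=\Theta_0(X)<1$. For a small constant $\theta$, the second property applies on an interval of states around $1/5$ of length $c\eta^{1/q}$, with $c$ independent of $\theta$. Then
$$\Theta_j(X)\ge1-C\theta\eta+cs\eta^{1/q}>1.$$
By Lemma 2.1, $X_0^*-X_j^*\asymp\eta$. Therefore $H_j^*-H_0^*\asymp\eta$, uniformly in $j$.

**The early prices differ.** For $t\le1/4$, each optimal path stays below $1/10$, where $z\ge z_\circ+c$. The last two formulas in (14) thus hold with $H_j^*$, and the optimal prices are at most $p_\circ-c$. At $x=2Ht$, the derivative of the price formula with respect to $H$ is
$$\frac{xh'(x)-h(x)}{2Hh(x)}\le-\frac{h(0)}{2Hh(x)}\le-c.$$
So the optimal prices in markets $0$ and $j$ differ by at least $c\eta$.

For these times, (15) holds in every market for $p\le p_\circ$. For $p>p_\circ$, we have $\ell_i(t,p)\ge\min\{z_\circ,\ \ell_i(t,p_\circ)-Cs\}\ge c$. Hence, for $t\le1/4$,
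$$\ell_0+\ell_j\ge c\eta^2\ \text{ at every price},\qquad\ell_0\ge c\ \text{ on }\textstyle\bigcup_jI_j.\tag{16}$$

**Conclusion.** Stop at time $1/4$. The intervals $I_j$ are disjoint, so (12) and the second part of (16) give
$$\sum_{j=1}^K\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le C\epsilon^2\mathcal L_0.$$
Either $\mathcal L_0\ge cK/\epsilon^2$, which proves the theorem, or some $j$ has divergence at most $1/8$. In the second case, Markov's inequality gives $\mathbb P_0(X_{1/4}\le1/2)\ge1/2$, and $h\ge0.8$ on $[0,1/2]$. By (13) and the first part of (16), $\mathcal L_0+\mathcal L_j\ge cm\eta^2$. ∎
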